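# Learning with Restricted Focus of Attention: One Half versus Two Thirds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often sees only some of the attributes of each training example. We determine how many of $n$ Boolean attributes it must see in order to learn decision lists and threshold functions under an unknown, arbitrary distribution. Birkendorf, Dichterman, Jackson, Klasner and Simon (1998) showed that decision lists of width one need exactly half of the attributes. They settled the largest widths as well and left the intermediate ones open. We prove that for every width $d\ge2$ the answer is exactly $\lfloor(2n+d)/3\rfloor$, and that it is the same for polynomial threshold functions of degree $d$. For halfspaces, and for all unate functions, it is exactly $\lceil n/2\rceil$. We then turn to efficiency. Any constant fraction of the attributes suffices to learn decision lists of fixed width in polynomial time, down to an exponentially small error, and no vanishing fraction suffices. Halfspaces, in contrast, need superpolynomially many examples once $\omega(\log n)$ attributes are hidden.

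## 1 Introduction

Complete records are often unavailable for training. A patient undergoes only some of the possible tests, and a data holder may release label counts only for groups defined by a limited number of columns. The *restricted focus of attention* model of Ben-David and Dichterman [2] describes such constraints. Before each example is drawn, the learner names $k$ of the $n$ attributes. It then sees those attributes and the label. Its hypothesis is tested on complete examples from the same unknown distribution.

Let $\kappa(\mathcal F)$ be the least $k$ for which a class $\mathcal F$ can be learned to every accuracy, and let $\mathrm{DL}_d$ be the class of decision lists of width $d$. Birkendorf et al. [3] proved that
$$\kappa(\mathrm{DL}_1)=\lceil n/2\rceil,\qquad \kappa(\mathrm{DL}_{n-1})=n-1,\qquad \kappa(\mathrm{DL}_d)>d\quad\text{for } d\le n-2.$$
Even for width two, these bounds allow any value between about $n/2$ and $n-1$. We close this gap for every width. Our results are the following.

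- We show that $\kappa(\mathrm{DL}_d)=\lfloor(2n+d)/3\rfloor$ for all $2\le d\le n$. The same formula holds for polynomial threshold functions of degree $d$. The upper bound comes from a cubic identity for pairs of distributions with equal marginals, which we turn into a linear program.
- We show that halfspaces and unate functions have threshold $\lceil n/2\rceil$. The required fraction of attributes therefore jumps from one half to two thirds between degrees one and two.
- For fixed $d$ and $\alpha>0$, we learn $\mathrm{DL}_d$ properly and in polynomial time from $\alpha n$ attributes, for every error $\epsilon\ge2^{-cn}$. With arbitrary hypotheses, the time is polynomial for *all* $\epsilon$ at the exact threshold when $d=1$, and from $(2/3+\eta)n$ attributes when $d\ge2$.
- We show that a polynomial number of examples requires $k=\Omega(n)$ for decision lists, and $k\ge n-O(\log n)$ for halfspaces.

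The cubic identity is proved in Section 3. The other proofs are in Appendices B–E, and Appendix A comments on societal impact.

## 2 Related Work

The closest work is [3]. Besides the bounds above, it characterizes learnability through indistinguishable pairs of a target and a distribution. Our Lemmas 1 and 2 are versions of that characterization. Under the uniform distribution far fewer attributes suffice, because Chow's theorem [8] has robust versions for halfspaces [15, 9] and for higher degrees [10]. Those arguments compare two functions under one known distribution. Here the distribution can change together with the target. Limited access to attributes has also been studied for linear prediction with convex losses [6, 5].

Lossy population recovery estimates the probability of a string, and hence of a conjunction, from randomly erased samples [11, 14, 16]. Its complex-analytic methods already provide the estimates that Theorem 3 needs for width one, and its lower bounds are closely related to Theorem 4(a). Larger widths require estimates for arbitrary bounded-width DNF formulas. We obtain these from a bound on a partition function and a change of variables due to Barvinok [1]. Polynomial approximation of such formulas is studied in [19, 12], and its duality with indistinguishable marginals in [4]. Erasures are also the subject of a recent preprint [20], whose results we have not compared with Section 4.

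## 3 Exact Thresholds Under Restricted Focus

Let $X=\{-1,1\}^n$ and $N=2^n$. When convenient, we identify $x\in X$ with the set of its $+1$ coordinates and write $|x|$ for its size. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$. The *moments* of $u:X\to\mathbb R$ are the sums $\hat u(S)=\sum_xu(x)\chi_S(x)$, and the *order* of $\hat u(S)$ is $|S|$.

### 3.1 Learning Model and Function Classes

**Definition 1 (Learning from $k$ attributes).** A target $f\in\mathcal F$ and a distribution $D$ on $X$ are unknown. In each round, the learner adaptively chooses a *view* $V\subseteq[n]$ with $|V|\le k$, and receives $(x_V,f(x))$ for a fresh $x\sim D$. The class is *learnable from $k$ attributes* if, for all $\epsilon,\delta>0$, some number of rounds independent of $f$ and $D$ suffices to output $h:X\to\{\pm1\}$ satisfying $\Pr_D[h\ne f]\le\epsilon$ with probability at least $1-\delta$.

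We consider three kinds of functions.

- A **decision list** of width $d$ is a sequence of rules $(T_i,b_i)$. Each *term* $T_i$ is a conjunction of at most $d$ literals, each $b_i$ is $\pm1$, and the last term is empty. The output is $b_i$ for the first satisfied term. The number of possible terms is $M\le(2n+1)^d$, and we may assume that no term repeats.
- A **polynomial threshold function** in $\mathrm{PTF}_d$ is the sign of a polynomial $p$ of degree at most $d$ with no zero on $X$. We say that $p$ has *range* $W$ if $1\le|p|\le W$ on $X$. The polynomial $\sum_ib_i2^{M-i}T_i$ shows that $\mathrm{DL}_d\subseteq\mathrm{PTF}_d$, with range $2^M$.
- A **unate function** is nondecreasing or nonincreasing in each coordinate. The halfspaces $\mathrm{PTF}_1$ are unate.

**Definition 2 (Scenario).** A *scenario* for $f$ is a pair $(P,Q)$ with $P=D\cdot1_{\{f=1\}}$ and $Q=D\cdot1_{\{f=-1\}}$ for some distribution $D$. Scenarios $(P,Q)$ and $(P',Q')$ are *$k$-equivalent* if all moments of $P-P'$ and $Q-Q'$ of order at most $k$ vanish. They *conflict* if $P(x)Q'(x)>0$ or $P'(x)Q(x)>0$ for some $x$.

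Equivalence means that the positive masses agree, and so do the negative masses, on every subcube of codimension at most $k$. By linearity, these totals determine the label-weighted sum of any function that is a sum of $k$-variable functions. Chen et al. [7] use this fact to compute gradients of additive models from aggregate labels.

### 3.2 Threshold Functions Under Two Thirds of the Attributes

We first treat exact moments. They need not determine $P$ or $Q$, but they do rule out conflicts.

**Proposition 1 (No conflicts, exact version).** *Let $f=\operatorname{sign}(p)$, where $p$ has no zero on $X$ and $\deg p\le3k-2n+2$. A scenario $(P,Q)$ for $f$ does not conflict with any $k$-equivalent scenario $(P',Q')$ for any Boolean function.*

*Proof.* Write $p=\sum_Sp_S\chi_S$. For any $u,v:X\to\mathbb R$, Fourier inversion gives
$$\sum_xp(x)u(x)v(x)^2=N^{-2}\sum_{A,B,C\subseteq[n]}p_{A\triangle B\triangle C}\,\hat u(A)\hat v(B)\hat v(C).\tag{1}$$
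If $A$, $B$ and $C$ all have more than $k$ elements, then
$$|A\triangle B\triangle C|\ge|A\cap B\cap C|\ge3(k+1)-2n>\deg p.$$
Hence every term of (1) with $p_{A\triangle B\triangle C}\neq0$ contains a moment of order at most $k$. For $u=P-P'$ and $v=Q-Q'$, the sum is therefore zero.

We now evaluate the left side, using $P'Q'=0$. Where $f=1$, we have $Q=0$ and $uv^2=PQ'^2$. Where $f=-1$, we have $P=0$ and $uv^2=-P'Q^2$. Thus
$$0=\sum_x|p(x)|\left(P(x)Q'(x)^2+P'(x)Q(x)^2\right),$$
and every summand vanishes. ∎

A learner has only approximate moments, and the condition $P'Q'=0$ is not convex. However, the proof has degree three in $(P',Q')$, so it survives a linear relaxation of the Sherali–Adams type [18].

Introduce indeterminates $\mu(x)$ and $\nu(x)$ for $x\in X$. Suppose we are given estimates $a_S,b_S$ and a tolerance $\tau$. A linear functional $L$ on polynomials of degree at most three in $\mu,\nu$ is *feasible* if the following hold.

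- **(F1)** $L(1)=1$, and $0\le L(g)\le1$ for every monomial $g$.
- **(F2)** $L(g\,\mu(x)\nu(x))=0$ for every $x$ and every monomial $g$ of degree at most one.
- **(F3)** $|L(g\,(\hat\mu(S)-a_S))|\le\tau$ and $|L(g\,(\hat\nu(S)-b_S))|\le\tau$ for every $|S|\le k$ and every monomial $g$ of degree at most two.

> **Algorithm 1: Learning from moments.**
> 1. Given $\epsilon$ and $W$, set $\rho=\epsilon/N$ and $\tau=\rho^3/(8N^3W)$.
> 2. For each $|S|\le k$, use the view $S$ to compute estimates $a_S$ of $\hat P(S)$ and $b_S$ of $\hat Q(S)$ within $\tau$.
> 3. For each $x$, set $h(x)=1$ if some feasible $L$ has $L(\mu(x))\ge\rho$. Otherwise set $h(x)=-1$.

**Theorem 1 (Learning from moments).** *Suppose that the target is the sign of a polynomial of range $W$ and degree at most $3k-2n+2$. Under every distribution, Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$. It runs in time $\operatorname{poly}(2^n,W,1/\epsilon,\log(1/\delta))$.*

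The degree condition is tight for every degree of at least two, already for decision lists. At degree one, monotonicity gives a smaller threshold.

**Theorem 2 (Exact thresholds).**

*(a) If $2\le d\le n$ and $\mathrm{DL}_d\subseteq\mathcal F\subseteq\mathrm{PTF}_d$, then $\kappa(\mathcal F)=\lfloor(2n+d)/3\rfloor$.*

*(b) If $\mathcal F$ contains $\mathrm{DL}_1$ and consists of unate functions, then $\kappa(\mathcal F)=\lceil n/2\rceil$.*

The constant $2/3$ can be seen on three bits $a,b,c$. Consider two scenarios, each uniform on four points.

| | Positive examples | Negative examples |
|---|---|---|
| First scenario | $a=b=c$ | $a\ne b=c$ |
| Second scenario | $a=b\ne c$ | $a=b=c$ |

In both scenarios, each single bit is uniform and independent of the label. Since they conflict, two of the three bits must be visible. The lower bound in part (a) takes products of this example.

## 4 Efficient Learnability Under Random Views

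Algorithm 1 takes exponential time. For decision lists, random views allow a much faster algorithm, which works even below the exact threshold unless the required error is exponentially small.

**Theorem 3 (Learning from a constant fraction).** *Fix $d\ge1$ and $\alpha\in(0,1]$. There are $c,n_0>0$ such that the following holds for $n\ge n_0$, $k\ge\alpha n$ and $\epsilon\ge2^{-cn}$. Under every distribution, $\mathrm{DL}_d$ can be learned to error $\epsilon$ from $k$ attributes in time $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$. The views are nonadaptive, and the hypothesis belongs to $\mathrm{DL}_d$.*

The greedy algorithm for decision lists [17, 13] needs only the probabilities of width-$d$ DNF formulas within each label class. Suppose that each attribute is hidden with probability $q$, and consider the probability that no satisfied term is fully visible. This is a polynomial in $q$. We can estimate it near $q=1$, and we want its value at $q=0$. We show that it is bounded on a complex neighborhood of $[0,1)$ that depends only on $d$. Extrapolation then has polynomial cost.

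When $\epsilon<2^{-cn}$, time $2^{O(n)}$ is polynomial in $1/\epsilon$, so the two approaches complement each other.

**Corollary 1 (All accuracies).** *Fix $d\ge1$ and $\eta>0$, and let $k\ge\kappa(\mathrm{DL}_d)$. For every $\epsilon\in(0,1)$, the class $\mathrm{DL}_d$ can be learned from $k$ attributes in time*
$$\operatorname{poly}(n,\log(1/\delta))\cdot\exp\big(O(\log^d(2/\epsilon))\big).$$
*If $d=1$, or if $k\ge(2/3+\eta)n$, the time is $\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$.*

Theorem 3 extends neither to smaller views nor to halfspaces.

**Theorem 4 (Sample lower bounds).** *Let $1\le r\le\lfloor n/2\rfloor$ and $1\le k<n$. Consider a learner that sees $k$ attributes and, under every distribution, has error below $2^{-r-1}$ with probability at least $2/3$.*

*(a) For $\mathrm{DL}_1$, it needs at least $\frac16\left(\lfloor n/2\rfloor/k\right)^r$ examples.*

*(b) For halfspaces, it needs at least $\frac1{6(n+1)}\left(\frac{n-k}{4r}\right)^{r/2}$ examples.*

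Take $\epsilon=1/n$ and $r=\lfloor\log_2n\rfloor-2$. The first bound is superpolynomial when $k=o(n)$. The second is superpolynomial when $n-k=\omega(\log n)$.

## 5 Conclusion

We have determined the number of attributes needed for distribution-free learning of decision lists of every width and threshold functions of every degree. For fixed-width lists and inverse-polynomial error, a constant fraction is necessary and sufficient for polynomial time. Two questions about efficiency remain. At the exact threshold with $d\ge2$, our running time for exponentially small $\epsilon$ is only quasi-polynomial in $1/\epsilon$. We also give no efficient algorithm for halfspaces to match Theorem 4(b).

## A Societal Impact

Theorem 3 shows that hiding most of the attributes of each record does not prevent accurate prediction of a label that follows a simple rule. This can reduce the amount of data collected from each person. It also means that such hiding should not be treated as protection against inference of that label.

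## B Proof of Theorem 1

We have $\hat P(S)=\mathbb E[\chi_S(x)1_{\{f(x)=1\}}]$, and similarly for $\hat Q(S)$. By Hoeffding's inequality, $O(N\tau^{-2}\log(N/\delta))$ examples make all estimates accurate with probability at least $1-\delta$. Assume that this happens. Then evaluation at $(\mu,\nu)=(P,Q)$ is feasible. Step 3 solves $N$ linear programs, each with $O(N^3)$ variables and constraints, which gives the running time.

Let $L$ be feasible, and put $u=P-\mu$ and $v=Q-\nu$. By (F1) and (F3),
$$|L(g\,\hat u(S))|\le2\tau,\qquad|L(g\,\hat v(S))|\le2\tau$$
for all $|S|\le k$ and all monomials $g$ of degree at most two.

Equation (1) is a polynomial identity in $\mu$ and $\nu$. Each of its terms with a nonzero coefficient has a factor of order at most $k$. The other two factors expand into monomials whose coefficients have total absolute value at most $(N+1)^2\le4N^2$. Since $|p_S|\le W$,
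$$\Big|L\Big(\sum_xp(x)u(x)v(x)^2\Big)\Big|\le N^{-2}\cdot N^3\cdot W\cdot8N^2\tau=\rho^3.$$
By (F2), the pointwise computation in Proposition 1 remains valid after applying $L$. Therefore
$$\sum_x|p(x)|\left(P(x)L(\nu(x)^2)+Q(x)^2L(\mu(x))\right)\le\rho^3.$$
All summands are nonnegative and $|p|\ge1$. Hence $Q(x)^2L(\mu(x))\le\rho^3$ for every $x$ and every feasible $L$.

If $h(x)=1$, this gives $Q(x)\le\rho$. If $h(x)=-1$, then $P(x)<\rho$, because evaluation at $(P,Q)$ is feasible. Each point contributes at most $\rho$ to the error, so the total is at most $N\rho=\epsilon$. ∎

## C Proof of Theorem 2

For $u:X\to\mathbb R$, let $u_+$ and $u_-$ be its positive and negative parts. Let $u_V$ be the marginal obtained by summing over the coordinates outside $V$, and let $\|\cdot\|_1$ be the sum of absolute values. Lemma 1 is the basis of all our lower bounds.

**Lemma 1.** *Let $f,f'\in\mathcal F$, and let $u,v:X\to\mathbb R$ be nonzero functions such that*
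$$u>0\Rightarrow f=1,\quad v<0\Rightarrow f=-1,\quad u<0\Rightarrow f'=1,\quad v>0\Rightarrow f'=-1.$$
*Put $Z=\max\{\|u_++v_-\|_1,\|u_-+v_+\|_1\}$ and*
$$\omega=\frac1Z\sum_x\min\{|u(x)|,|v(x)|\},\qquad\Delta=\frac1Z\max_{|V|=k}\big(\|u_V\|_1+\|v_V\|_1\big).$$
*Suppose that a learner uses $m$ examples, sees $k$ attributes of each, and has error below $\omega/2$ with probability at least $2/3$ in every scenario for $\mathcal F$. Then $m\Delta\ge1/3$.*

*Proof.* We may assume $\omega>0$. Wherever $u$ and $v$ are both nonzero, the hypotheses force them to have the same sign. After normalization, $(u_+,v_-)$ and $(u_-,v_+)$ are scenarios for $f$ and $f'$. They give each such point opposite labels, each with mass at least $\min\{|u|,|v|\}/Z$. The two errors of any hypothesis thus sum to at least $\omega$. It follows that the learner's two output distributions have total variation distance at least $1/3$.

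For nonzero nonnegative measures $\sigma$ and $\sigma'$, the total variation distance between their normalizations is at most $\|\sigma-\sigma'\|_1/\max\{\|\sigma\|_1,\|\sigma'\|_1\}$. So, for every view, the two laws of an observation are within $\Delta$. Coupling the two runs round by round bounds their distance by $m\Delta$. ∎

**Lemma 2.** *If no two $k$-equivalent scenarios for $\mathcal F$ conflict, then $\mathcal F$ is learnable from $k$ attributes.*

*Proof.* Let $\rho=\epsilon/N$. The scenarios for $\mathcal F$ form a finite union of closed simplices. Hence the set of pairs with $P'(x)\ge\rho$ and $Q(x)\ge\rho$ for some $x$ is compact. No such pair is equivalent. So there is $\tau>0$ such that each such pair differs by at least $3\tau$ in some moment of order at most $k$.

Estimate these moments within $\tau$. Set $h(x)=1$ exactly when some scenario $(P',Q')$ for $\mathcal F$ fits the estimates within $\tau$ and has $P'(x)\ge\rho$. For the true scenario $(P,Q)$, the value $h(x)=1$ implies $Q(x)<\rho$, and $h(x)=-1$ implies $P(x)<\rho$. ∎

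Lemma 3 is the counterpart of Proposition 1 for unate functions.

**Lemma 3.** *If $2k\ge n$, then $k$-equivalent scenarios for unate functions do not conflict.*

*Proof.* Let $(P,Q)$ and $(P',Q')$ be equivalent scenarios for $f$ and $f'$. By symmetry, suppose that $P(x)>0$ and $Q'(x)>0$. Put $u=P-P'$ and $v=Q'-Q$. Then $f(x)=1$, $f'(x)=-1$, and $u(x),v(x)>0$. Moreover,
$$u\le0\text{ where }f=-1,\qquad u\ge0\text{ where }f'=-1,\qquad v\ge0\text{ where }f=1.$$

Negate coordinates so that $f'$ is nondecreasing. Write points as pairs of sets $(z,y)$, where $f$ is nondecreasing in the $n_1$ coordinates of $z$ and nonincreasing in the $n_2$ coordinates of $y$. Let $x=(z_0,y_0)$, and define
$$\bar u(y)=\sum_{z\subseteq z_0}u(z,y),\qquad\bar v(y)=\sum_{z\supseteq z_0}v(z,y).$$
Put $k_1=k-(n_1-|z_0|)$ and $k_2=k-|z_0|$, so that $k_1+k_2\ge n_2$. By equivalence, $\bar u$ sums to zero on every subcube of codimension at most $k_1$. The same holds for $\bar v$ with $k_2$.

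The family $\mathcal A=\{y:f(z_0,y)=1\}$ contains $y_0$ and is closed under taking subsets. Monotonicity of $f$ in $z$ gives $\bar u\le0$ outside $\mathcal A$, $\bar v\ge0$ on $\mathcal A$, and $\bar v(y_0)>0$. Monotonicity of $f'$ gives $\bar u(y_0)>0$.

Suppose first that some $y\in\mathcal A$ has $y\supseteq y_0$ and $|y|\ge k_1$. The subsets of $y$ form a subcube of codimension $n_2-|y|\le k_2$. It lies in $\mathcal A$ and contains $y_0$, so $\bar v$ has positive sum on it. This is a contradiction.

Otherwise $|y_0|<k_1$, and $\bar u(y)\le0$ whenever $y\supseteq y_0$ and $|y|\ge k_1$. Each such $y$ contains a set $T\supseteq y_0$ of size exactly $k_1$. The values of $\bar u$ on the supersets of $T$ are nonpositive and sum to zero, so $\bar u(y)=0$. Now choose a maximal $y\supseteq y_0$ with $\bar u(y)\ne0$. Then $|y|<k_1$, yet the sum of $\bar u$ over the supersets of $y$ equals $\bar u(y)\ne0$. This is again a contradiction. ∎

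*Proof of Theorem 2.* For an integer $k$, the inequality $d\le3k-2n+2$ is equivalent to $k\ge\lfloor(2n+d)/3\rfloor$. The class $\mathrm{PTF}_d$ is finite, so one range $W$ serves all its members. Theorem 1 gives the upper bound in (a). Lemmas 2 and 3 give the upper bound in (b).

For the lower bound in (a), let $t=\lceil(n-d)/3\rceil$ and $r=n-3t$. Then $0\le d-2\le r\le d$. Split the variables into $t$ triples $(a_i,b_i,c_i)$ and $r$ further variables. Let $\pi$ be the product of the latter, with $\pi=1$ if $r=0$. Define
$$A=\{x:a_i=b_i\ \forall i\},\qquad B=\{x:b_i=c_i\ \forall i\},$$
$$u=1_A\,\pi\prod_ib_ic_i=\pi\prod_i\frac{a_ic_i+b_ic_i}2,\qquad v=1_B\,\pi\prod_ia_ib_i=\pi\prod_i\frac{a_ib_i+a_ic_i}2.$$
Both functions are homogeneous of degree $2t+r=n-t$. Both equal $\pi$ on the nonempty set $A\cap B$. Let
$$f_\pm=\begin{cases}1&\text{outside }B,\\-1&\text{on }B\setminus A,\\\pm\pi&\text{on }A\cap B.\end{cases}\tag{2}$$
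These are decision lists of width at most $\max\{2,r\}\le d$. They first test whether some $b_i\ne c_i$, then whether some $a_i\ne b_i$, and finally list the assignments to the last $r$ variables.

The hypotheses of Lemma 1 hold with $f=f_+$, $f'=f_-$ and $\omega>0$. If $k<n-t$, then $\Delta=0$, so no finite sample suffices. Thus $\kappa(\mathcal F)\ge n-t=\lfloor(2n+d)/3\rfloor$.

The lower bound in (b) is due to [3], and the same argument proves it. Write $n=2t+r$ with $r\in\{0,1\}$, and use $t$ pairs $(a_i,c_i)$. Take $A=\{a_i=1\ \forall i\}$, $B=\{c_i=1\ \forall i\}$, $u=1_A\pi\prod_ic_i$ and $v=1_B\pi\prod_ia_i$. The lists (2) now have width one, and every monomial of $u$ or $v$ has degree at least $t+r=\lceil n/2\rceil$. ∎

## D Proofs of Theorem 3 and Corollary 1

Define
$$\Omega_d=\{q\in\mathbb C:(|q|+|1-q|)^s-|1-q|^s\le1\text{ for }s=1,\dots,d\}.$$
For real $q\in[0,1)$, the expression equals $1-(1-q)^s<1$. So $\Omega_d$ contains an open neighborhood of $[0,1)$.

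**Lemma 4.** *Let $H$ be a hypergraph on $[n]$ whose edges have size at most $d$, and let*
$$Z_H(q)=\sum_{V\text{ containing no edge}}(1-q)^{|V|}q^{n-|V|}.$$
*Then $|Z_H(q)|\le1$ for all $q\in\Omega_d$.*

*Proof.* We use induction on the largest edge size. If there are no edges, then $Z_H=1$. If there is an empty edge, then $Z_H=0$. Otherwise, choose a maximal family of pairwise disjoint edges $e_1,\dots,e_l$, with union $U$.

Group the terms by $V_0=V\cap U$, which must contain no $e_i$. For fixed $V_0$, the sum over the remaining coordinates is $Z_{H'}(q)$, where $H'$ is the hypergraph on $[n]\setminus U$ with edges
$$\{e\setminus U:e\in H,\ e\cap U\subseteq V_0\}.$$
By maximality every edge of $H$ meets $U$, so induction gives $|Z_{H'}(q)|\le1$. The sum of the absolute weights of the sets $V_0$ factors over the $e_i$. Hence
$$|Z_H(q)|\le\prod_{i=1}^l\left((|q|+|1-q|)^{|e_i|}-|1-q|^{|e_i|}\right)\le1.\qquad∎$$

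Regard a DNF formula $F$ as a $\{0,1\}$-valued function. Let $I_F(x,V)$ be the indicator that $x$ satisfies no term of $F$ whose variables all lie in $V$. It depends on $x$ only through $x_V$. Lemma 5 turns this indicator into an estimator of $1-F(x)$.

**Lemma 5.** *Fix $d$ and $\alpha\in(0,1]$. There are $c_0,C>0$ such that, for large $n$ and $2^{-c_0n}\le\gamma\le1/2$, one can sample in polynomial time a pair $(V,w)$ with $|V|\le\alpha n$ and $|w|\le\gamma^{-C}$ that satisfies*
$$\big|\mathbb E[w\,I_F(x,V)]-(1-F(x))\big|\le\gamma$$
*for every $x$ and every DNF formula $F$ of width at most $d$.*

*Proof.* We may assume that $\alpha$ is rational. Following [1], consider
$$\Lambda(z)=-\beta\log\big(1-(1-e^{-1/\beta})z\big),\qquad\beta>0.$$
This function is analytic on a disc of radius greater than one, with $\Lambda(0)=0$ and $\Lambda(1)=1$. On the closed unit disc, its real part lies in $[-\beta\log2,1]$, and its imaginary part has absolute value at most $\beta\pi/2$.

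Take $\beta$ small. Truncate the Taylor series far enough out, round its coefficients to nearby rationals, and divide by the value at $1$. This gives a rational polynomial $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that maps a disc $|z|\le R$, for some $R>1$, into any prescribed neighborhood of $[0,1]$. We choose that neighborhood so that $\varphi=(1-\alpha/4)(1-\psi)$ maps the disc into $\Omega_d$. Fix a rational $0<\theta<\min\{1,R-1\}$ with $\varphi([0,\theta])\subseteq[1-\alpha/2,1]$. All these choices depend only on $d$ and $\alpha$.

For $m\ge1$ and $i=0,\dots,m$, let $z_i=\theta i/m$ and $w_i=\prod_{l\ne i}\frac{1-z_l}{z_i-z_l}$. These Lagrange weights satisfy
$$\sum_i|w_i|\le\sum_i\frac{(m/\theta)^m}{i!\,(m-i)!}\le(2e/\theta)^m.$$
Let $H$ consist of the variable sets of the terms of $F$ that $x$ satisfies, and put $g=Z_H\circ\varphi$. Then $g(1)=Z_H(0)=1-F(x)$. By Lemma 4, $|g|\le1$ on $|z|\le R$. Hermite's remainder formula gives
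$$\Big|g(1)-\sum_iw_ig(z_i)\Big|=\frac1{2\pi}\left|\oint_{|\zeta|=R}\frac{g(\zeta)}{\zeta-1}\prod_{l=0}^m\frac{1-z_l}{\zeta-z_l}\,d\zeta\right|\le\frac R{R-1}(R-\theta)^{-m-1}.$$

To sample, choose $i$ uniformly, hide each coordinate independently with probability $\varphi(z_i)$, and let $V$ be the visible set. Put $w=(m+1)w_i$. The mean of $wI_F(x,V)$ is then $\sum_iw_ig(z_i)$. If $|V|>\alpha n$, replace the pair by $(\emptyset,0)$. For each $i$, Hoeffding's inequality bounds the probability of this event by $e^{-\alpha^2n/2}$. The total bias is therefore at most
$$\frac R{R-1}(R-\theta)^{-m-1}+(2e/\theta)^me^{-\alpha^2n/2}.$$
Since $R-\theta>1$, some $m=O(\log(1/\gamma))$ makes the first term at most $\gamma/2$. This also gives $|w|\le\gamma^{-C}$. For small enough $c_0$ and large $n$, the second term is at most $\gamma/2$. ∎

*Proof of Theorem 3.* Set $\gamma=\epsilon/(8M)$ and $c=c_0/2$. For large $n$, Lemma 5 applies. Draw an independent pair $(V,w)$ for each example. We use the empirical mean of $wI_F(x,V)1_{\{f(x)\ne b\}}$ to estimate
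$$G(F,b)=\Pr_D[F(x)=0,\ f(x)\ne b].$$
There are at most $2^M$ formulas. By Hoeffding's inequality, $O(\gamma^{-2C-2}(M+\log(1/\delta)))$ examples make all these estimates accurate within $2\gamma$, with probability at least $1-\delta$.

Build a list greedily. Let $F$ be the disjunction of the terms used so far. Appending the rule $(T,b)$ adds error exactly $G(F,b)-G(F\vee T,b)$, which we can estimate within $4\gamma$. Append any rule with an unused term whose estimate is at most $4\gamma$. Stop when the empty term has been used.

Such a rule always exists. Indeed, take the first rule of the target whose term is unused. All earlier terms of the target occur in $F$, so this rule adds no error. There are at most $M$ steps, and each adds error at most $8\gamma=\epsilon/M$. Only $O(M^2)$ estimates are computed. ∎

For width one, a learner at the exact threshold appears in [3]. We include a short one to make the time bound explicit.

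**Lemma 6.** *If $2k\ge n$, then $\mathrm{DL}_1$ can be learned from $k$ attributes in time $\operatorname{poly}(2^n,1/\epsilon,\log(1/\delta))$.*

*Proof.* Estimate the $P$-mass and $Q$-mass of every subcube of codimension at most $k$ within $\tau=\epsilon/4^{n+1}$. We build a partial list on distinct variables. Let $L_+$ and $L_-$ be its sets of literals with outputs $+1$ and $-1$. Let $R_\pm$ be the subcube on which all literals of $L_\pm$ are false, and let $R=R_+\cap R_-$.

We maintain that after $i$ rules the error outside $R$ is at most $e_i=2\tau(2^i-1)$. The list outputs $+1$ on $R_-\setminus R$, so $Q(R_-\setminus R)\le e_i$. Likewise $P(R_+\setminus R)\le e_i$.

Continue while $|L_+|<k$, $|L_-|<k$ and an unused variable remains. For a literal $\lambda$ on an unused variable, allow the rule $(\lambda,+1)$ if the estimate of $Q(R_-\cap\lambda)$ is at most $e_i+\tau$. Allow $(\lambda,-1)$ under the same condition on $P(R_+\cap\lambda)$. The restriction of $f$ to $R$ is a decision list, so it is constant on $R\cap\lambda$ for some such $\lambda$. Hence some rule is allowed. Appending any allowed rule leaves error at most $2e_i+2\tau=e_{i+1}$.

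At termination we may assume, by symmetry, that $|L_+|=k$ or that no variable is unused. For $x\in R$, let $C_x$ be the subcube of $R_-$ that agrees with $x$ on the unused variables. Its codimension is at most $k$, and $C_x\cap R=\{x\}$. Thus $Q(x)\le Q(C_x)\le Q(x)+e_n$.

Predict $-1$ at $x$ exactly when the estimate of $Q(C_x)$ exceeds $e_n+\tau$. Such a prediction is correct, because then $Q(x)>0$. A prediction of $+1$ costs at most $e_n+2\tau$. The total error is at most $e_n+2^n(e_n+2\tau)\le\epsilon$. ∎

*Proof of Corollary 1.* Use Theorem 3 whenever it applies. In the remaining cases, $n=O(\log(2/\epsilon))$. For $d=1$, use Lemma 6. For $d\ge2$, use Theorem 1 with $W=2^M=\exp(O(\log^d(2/\epsilon)))$.

It remains to reduce $W$ when $d\ge2$ and $k\ge(2/3+\eta)n$. For bounded $n$ it is already constant, so let $n$ be large. Write $f=\sum_ib_i(F_i-F_{i-1})$, where $F_i$ is the disjunction of the first $i$ terms of the target. Apply Lemma 5 with $\alpha=\min\{1,3\eta\}$ and $\gamma=1/(4M)$. Each function $1-\mathbb E[wI_{F_i}(x,V)]$ is a polynomial of degree at most $\alpha n\le3k-2n$, and it is within $\gamma$ of $F_i$ everywhere. Substitution gives a polynomial $p$ of at most that degree with $|p-f|\le1/2$. Theorem 1 applies to $2p$ with $W=3$. ∎

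## E Proof of Theorem 4

**(a)** Let $l=\lfloor n/2\rfloor$, and fix the leftover coordinate if $n$ is odd. Write points as pairs $(a,c)$ of subsets of two blocks of $l$ coordinates. With $T$ a uniform $r$-subset of the relevant block, put
$$u(a,c)=1_{\{a=\emptyset\}}(-1)^{|c|}\Pr_T[c\subseteq T],\qquad v(a,c)=1_{\{c=\emptyset\}}(-1)^{|a|}\Pr_T[a\subseteq T].$$
Let $f$ and $f'$ output $1$ if $c\ne\emptyset$, and otherwise $-1$ if $a\ne\emptyset$. At $(\emptyset,\emptyset)$, let $f=1$ and $f'=-1$. These are lists of width one. Lemma 1 applies with $Z=2^r$ and $\omega=2^{-r}$.

For fixed $T$, the alternating measure on the subsets of $T$ has zero marginal on $V$ unless $T\subseteq V$. That event has probability at most $(k/l)^r$. Hence $\Delta\le2(k/l)^r$, and the bound follows.

**(b)** Let $l=\lfloor n/2\rfloor$ and $t=n-k$. For $0\le i\le r$, set $u(x)=(-1)^i\binom ri$ when $|x|=l+i$, and $v(x)=(-1)^i\binom ri$ when $|x|=l-i$. Both functions vanish elsewhere. Let $f=1$ exactly when $|x|\ge l$, and $f'=1$ exactly when $|x|\ge l+1$. Lemma 1 applies, with
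$$\frac{2^n}{n+1}\le\binom nl\le Z\le2^r\binom nl,\qquad\omega\ge2^{-r}.$$

Fix $|V|=k$ and a visible assignment of size $s$. The value of $u_V$ there is $\sum_i(-1)^i\binom ri\binom t{l+i-s}$, which is a coefficient of $(1-1/z)^r(1+z)^t$. The value of $v_V$ is a coefficient of $(1-z)^r(1+z)^t$. Both are bounded in absolute value by
$$\max_{|z|=1}|1-z|^r|1+z|^t=2^{r+t}\max_{0\le y\le1}y^{r/2}(1-y)^{t/2}\le2^t(4r/t)^{r/2}.$$
Summing over the $2^k$ visible assignments gives $\Delta\le2(n+1)(4r/t)^{r/2}$. Lemma 1 completes the proof. ∎
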